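# Equivariant plug-and-play under log-concave priors: without injected noise, no better than the Wiener filter in the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed plug-and-play schemes with exact denoisers are known to converge to a MAP estimate when the prior is log-concave. We ask how close such schemes can come to the Bayes mean squared error. We consider all first-order methods whose prior steps respect the orthogonal symmetries of the prior, as MMSE denoisers do. They may run for any number of iterations and be tuned to the task. Over smooth log-concave priors with Fisher condition number at most $\kappa$, in unrestricted dimension, the best such method without injected noise has worst-case error exactly $\kappa$ times the Bayes error. The linear Wiener filter already guarantees this factor. We also construct an inpainting problem in dimension $d$ on which all these noiseless methods lose a factor $d/120$. With $N\geq1$ injected Gaussian vectors, the worst-case factor over all $\kappa$ is still at least $1+1/N$. Conversely, for each smooth log-concave prior and each linear problem, the averaged iterates of an annealed scheme with fresh, calibrated noise converge to the posterior mean.

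## 1 Introduction

In a linear inverse problem, an image $X\in\mathbb R^d$ with density $p$ is observed through
$$y=AX+\sqrt\tau\,Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}),\quad\tau>0 .$$
Variational methods return a minimizer of
$$f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-y\|^2, \tag{1}$$
and the choice $g=-\tau\log p$ gives the maximum a posteriori (MAP) estimate. Plug-and-Play (PnP; Venkatakrishnan et al., 2013) and Regularization by Denoising (RED; Romano et al., 2017) replace $g$ by a denoiser. In all these methods the operator enters through $f$, and the prior enters through a separate module.

Recent theory covers denoisers whose noise level decreases along the iterations. For smooth log-concave priors, Pesme et al. (2025) compute the MAP denoiser from MMSE denoisers. Lagier et al. (2026) treat general inverse problems with their algorithm GAMMA. They prove that GAMMA, a variant that averages the denoiser over Gaussian perturbations, and a variant with rapidly vanishing noise all reach the same MAP estimate.

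Their aim is a method that both converges and reconstructs well, but their theorems concern only convergence. In their experiments, noiseless GAMMA is far behind its randomly renoised version on inpainting and super-resolution. They attribute the remaining shortfalls to the stopping time and to the schedules. This raises a question: **with exact denoisers and a log-concave prior, can some schedule, stopping rule or splitting scheme always bring a noiseless method close to the Bayes error?**

The answer is no. Our results concern methods whose prior modules are *equivariant*, meaning that they commute with the orthogonal symmetries of $p$. The priors satisfy the assumptions of Lagier et al.

- **The exact price of using no noise.** Over priors with Fisher condition number at most $\kappa$, the worst-case ratio between the error of the best noiseless equivariant method and the Bayes error equals $\kappa$. The Wiener filter attains this value (Theorem 6).
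- **A bound for every noise budget.** With $N$ Gaussian draws, the worst-case ratio is at least $1+(\kappa-1)/(\sqrt{N+1}+\sqrt{N\kappa})^2$ (Theorem 6). We do not prove that this is attained for $N\ge1$.
- **A loss proportional to the dimension.** For odd $d\geq2001$, there is an inpainting problem on which every noiseless equivariant method leaves a fifth of the prior variance, while the Bayes estimator leaves at most a fraction $24/d$ (Theorem 7).
- **A convergent scheme with no loss.** Stochastic GAMMA, renoised at $\sqrt2$ times the denoiser level and averaged, converges to the posterior mean (Theorem 9). This part adapts known Langevin arguments and gives no rate.

The noiseless bounds also hold for global minimizers of (1) with any coercive invariant regularizer, convex or not, when ties are broken unfavourably.

## 2 Equivariant plug-and-play methods

### 2.1 Problem & Background

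The risk of an estimator is $\mathcal R(\hat x)=\mathbb E\|\hat x-X\|^2$. The expectation is over $X$, $Z$ and any noise the estimator uses. The Bayes risk $\mathcal R^*$ is the risk of $\mathbb E[X\mid y]$.

Let $p_\sigma=p*\mathcal N(0,\sigma^2\mathrm{Id})$. By Tweedie's formula, the MMSE denoiser is $D_\sigma=\mathrm{Id}+\sigma^2\nabla\log p_\sigma$. The schemes of Lagier et al. take the form
$$x_{k+1}=\alpha_k\big(x_k-\nabla f(x_k)-\lambda_k(x_k-u)\big)+(1-\alpha_k)D_{\sigma_k}(x_k+\nu_k\varepsilon_k),\qquad\alpha_k=\frac{\sigma_k^2}{\sigma_k^2+\tau}, \tag{2}$$
where $u$ is a reference point and the $\varepsilon_k$ are independent standard Gaussian vectors. GAMMA has $\nu_k=0$. Renoised-GAMMA has $\nu_k=\sigma_k$ and replaces the denoiser term by its expectation over $\varepsilon_k$. Stochastic-GAMMA is analysed for $\nu_k^2=o(\sigma_k^2\lambda_k)$.

### 2.2 Method formulation

Let $\mathcal G_p$ be the group of orthogonal matrices $O$ such that $p(Ox)=p(x)$ for all $x$. A map $\Phi:(\mathbb R^d)^q\to\mathbb R^d$ is *equivariant* if $\Phi(Oz_1,\dots,Oz_q)=O\Phi(z_1,\dots,z_q)$ for all $O\in\mathcal G_p$.

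> **Definition 1 (Equivariant method with $N$ noise draws).** Let $v_0=A^\top y$. Let $v_1,\dots,v_N$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of $(X,y)$. For $k\ge N$, set
> $$v_{k+1}=\Phi_k\big(v_0,A^\top Av_0,\dots,v_k,A^\top Av_k\big), \tag{3}$$
> where the $\Phi_k$ are Borel equivariant maps. They may be chosen with full knowledge of $(p,A,\tau)$. We write $\mathcal M_N$ for the set of limits in probability of such sequences, and
> $$\rho_N(p,A,\tau)=\inf_{\hat x\in\mathcal M_N}\mathcal R(\hat x)/\mathcal R^* .$$

A sequence may be made constant after any step, so $\mathcal M_N$ contains all finite iterates. Drawing the noise at the start loses no generality.

Since $p_\sigma$ has every symmetry of $p$, the denoiser $D_\sigma$ is equivariant. So are its Gaussian averages, its Jacobian-vector products, the proximal map of $-\log p$, and the constant map $\mathbb E[X]$. Linear combinations are allowed, with coefficients that may depend on inner products of past vectors. Proximal steps on $f$ are also allowed, because $(\mathrm{Id}+\gamma A^\top A)^{-1}$ is a polynomial in $A^\top A$.

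An *invariant regularizer* is a proper, lower semicontinuous, coercive function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with $g\circ O=g$ for all $O\in\mathcal G_p$. It may depend on $(p,A,\tau)$. Its risk $\mathcal R(g)$ is the supremum of $\mathcal R(\hat x)$ over Borel selections $\hat x(y)$ of minimizers of (1).

**Remark 2.** Some restriction is needed for any lower bound, since the posterior mean is itself a deterministic function of $y$. Definition 1 excludes modules that break the symmetries of the prior, for instance by reading the mask or using pixelwise parameters fitted to it. It describes ideal denoisers, as the convergence theory of (2) does. A trained network need not be exactly equivariant.

## 3 Related works

Convergence of annealed schemes is also studied by Hurault (2026) and Park et al. (2026), who prove stationarity for nonconvex objectives. Liang et al. (2026) compare the solutions selected by PnP, RED and MAP. Our concern is the error of the best method in the whole class.

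**Link with previous methods.** Suppose that the denoisers are exact, and that the initial and reference points are equivariant choices such as $0$, $A^\top y$ or $\mathbb E[X]$.

- **GAMMA, Renoised-GAMMA and Approx-PGD** (Lagier et al., 2026; Pesme et al., 2025) belong to $\mathcal M_0$ for all schedules. So does the limit of Stochastic-GAMMA in the regime analysed by its authors.
- **RED and PnP splitting schemes** belong to $\mathcal M_0$, with or without annealing, momentum or early stopping.
- **SNORE and PnP-Flow** (Renaud et al., 2024; Martin et al., 2025) belong to $\mathcal M_N$, where $N$ is the total number of draws. The same is true of Monte Carlo implementations of Renoised-GAMMA.
- **Langevin schemes** with denoisers are analysed by Laumont et al. (2022) and Sun et al. (2024). Hyvärinen (2024) relates noising and partial denoising to Langevin sampling. Theorem 9 belongs to this line, and its proof follows Lamberton and Pagès (2002).

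**Statistical perspective.** The closest lower bounds we know concern convex penalties for product priors and random designs (Celentano and Montanari, 2022; Tan et al., 2026). For Gaussian designs, the gap found there disappears when the prior is log-concave. Liu (2026) shows that one regularizer cannot in general reproduce the posterior means at two noise levels, and derives a positive excess risk. Our gap occurs for log-concave priors on a single problem, is unbounded, and applies beyond variational methods.

Vert et al. (2026) trace the cartoon-like outputs of MAP iterations to errors in the learned score. The obstruction found here is different, as it persists with exact scores.

Several ideas in the proofs are borrowed. Confining a first-order method to a subspace by a rotation argument goes back to Nemirovski and Yudin (1983). The comparison of permutation-equivariant and separable rules comes from compound decision theory (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). Noise acts as a trace probe in the sense of Hutchinson (1989). The failure itself resembles that of joint MAP estimation in blind deconvolution (Levin et al., 2009).

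## 4 Main Results

### 4.1 Assumptions on the problem

We use the prior assumption of Lagier et al. Their assumption on $f$ holds automatically here.

**H.** The density $p$ is positive, and $-\log p$ is convex and three times differentiable with bounded third derivative.

Let $\Sigma$ be the covariance of $p$, and let $J=\mathbb E[\nabla\log p(X)\nabla\log p(X)^\top]$ be its Fisher information matrix. Both are finite under H. The *Fisher condition number* is
$$\kappa(p)=\min\{\kappa:\ J\preceq\kappa\Sigma^{-1}\}.$$

**Discussion on the assumptions.** The number $\kappa(p)$ is affine invariant. It is at least $1$, with equality exactly for Gaussian priors. If $\mu\,\mathrm{Id}\preceq-\nabla^2\log p\preceq L\,\mathrm{Id}$, then $\kappa(p)\le L/\mu$.

Two upper bounds follow from classical inequalities and are proved in Appendix A.

**Proposition 3 (Wiener filter).** *Under H, let $\hat x_W$ minimize (1) with $g(x)=\frac\tau2(x-\mathbb EX)^\top\Sigma^{-1}(x-\mathbb EX)$. Then $g$ is an invariant regularizer, $\hat x_W\in\mathcal M_0$, and $\mathcal R(\hat x_W)\le\kappa(p)\,\mathcal R^*$.*

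**Proposition 4 (MAP).** *Under H, $\mathcal R(-\tau\log p)\le(d+1)^2\,\mathcal R^*$. The constant is optimal in every dimension.*

### 4.2 What an equivariant method sees

Write $x=(s,u_1,\dots,u_K)\in\mathbb R^\ell\times(\mathbb R^n)^K$. One may think of the blocks $u_i$ as textures, and of $s$ as coarse content related to their contrasts. Suppose that the permutations $\pi$ of $\{1,\dots,K\}$ act orthogonally on $\mathbb R^\ell$.

We call $p$ *block-symmetric* if it is invariant under all orthogonal transformations of each block, and under the maps $x\mapsto(\pi\cdot s,u_{\pi^{-1}(1)},\dots,u_{\pi^{-1}(K)})$. A *block mask* is an inpainting operator that hides $s$ and, in each block, some but not all coordinates. Then $A^\top A$ acts on block $i$ as a projection $P_i$.

Let $v_{l,i}$ be block $i$ of $v_l$. The *summary* $T$ of a run consists of the $s$-components of $v_1,\dots,v_N$ and, for each $i$, the two Gram matrices
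$$M_i^{\rm o}=\big(\langle P_iv_{l,i},P_iv_{l',i}\rangle\big)_{0\le l,l'\le N},\qquad M_i^{\rm h}=\big(\langle P_i^\perp v_{l,i},P_i^\perp v_{l',i}\rangle\big)_{1\le l,l'\le N}.$$
For $N=0$, the summary is just the list of observed energies $\|y_i\|^2$.

An estimator is *blind* if its $s$-component is almost surely $\Psi(T)$, for a Borel map with $\Psi(\pi\cdot T)=\pi\cdot\Psi(T)$ for all $\pi$.

**Lemma 5.** *Let $p$ be block-symmetric, let $A$ be a block mask, and let $n\ge2N+1$.*

1. *Every estimator in $\mathcal M_N$ is blind.*
2. *For every invariant regularizer, some Borel selection of minimizers of (1) is blind, with $N=0$.*

Thus a noiseless method cannot distinguish a weak texture from a stronger one with more missing pixels. It may know the list of hole sizes, but it cannot match them to the blocks except through the observed energies. A Gaussian draw helps because $\|P_i^\perp v_{l,i}\|^2$ estimates the size of hole $i$.

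### 4.3 Lower bounds

**Theorem 6 (Price of a noise budget).** *Let $N\ge0$ be an integer and let $\kappa\ge1$. Taking the supremum over all dimensions, all $(A,\tau)$, and all $p$ satisfying H with $\kappa(p)\le\kappa$,*
$$\sup\rho_N(p,A,\tau)\ \ge\ 1+\frac{\kappa-1}{\big(\sqrt{N+1}+\sqrt{N\kappa}\big)^2}. \tag{4}$$
*Inpainting operators suffice. For $N=0$ the bound is exact:*
$$\sup\rho_0(p,A,\tau)\;=\;\sup\ \inf_g\frac{\mathcal R(g)}{\mathcal R^*}\;=\;\sup\frac{\mathcal R(\hat x_W)}{\mathcal R^*}\;=\;\kappa, \tag{5}$$
*where $g$ ranges over invariant regularizers.*

By (5), knowing every denoiser exactly gives a noiseless method no better worst-case guarantee than knowing two moments of the prior. For $N\ge1$, the right side of (4) tends to $1+1/N$ as $\kappa\to\infty$. This is the ratio achieved by the average of $N$ independent exact posterior samples.

**Sketch of proof.** The prior has independent blocks, and $s_i$ is a noisy copy of the energy of texture $i$. The hole sizes vary between blocks by a large multiple of $\sqrt n$, which is the scale on which these energies fluctuate. By Lemma 5, estimating $s$ requires estimating the hole sizes with a permutation-equivariant rule. Knowing their unordered list is worth only $O(\log K)$ nats over $K$ blocks. What remains is asymptotically a Gaussian location problem. See Appendix B.2.

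The next result is non-asymptotic and allows $\kappa(p)$ to be as large as the dimension.

**Theorem 7 (Loss proportional to the dimension).** *For every odd $d\ge2001$, there are a prior $p$ on $\mathbb R^d$ satisfying H with $\kappa(p)\le d$, an inpainting operator $A$, and $\tau>0$, such that*
$$\mathcal R^*\le\frac{24}{d}\operatorname{Tr}\Sigma,\qquad\mathcal R(\hat x)\ge\frac15\operatorname{Tr}\Sigma,\qquad\mathcal R(g)\ge\frac15\operatorname{Tr}\Sigma$$
*for all $\hat x\in\mathcal M_0$ and all invariant regularizers $g$. In particular, $d/120\le\rho_0(p,A,\tau)\le d$.*

**Sketch of proof.** The prior is a smoothed uniform law on the region between two paraboloids. Either texture determines $s$ accurately if it is almost fully observed. The mask removes about $2\sqrt n$ more pixels from one texture than from the other. The two readings of $s$ then disagree, and a blind estimator cannot tell which one to trust. See Appendix B.3.

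One may try to escape this example with an asymmetric initialization, an asymmetric reference point, or a stored noise sequence. This fails if these vectors are fixed before the operator.

**Proposition 8 (Fixed vectors do not replace noise).** *Take $p$ and $\tau$ from Theorem 7, and any $z_1,\dots,z_q\in\mathbb R^d$ with $q\le(d-1)/4$. There are two operators of equal rank, with orthonormal rows and Bayes risk at most $\frac{24}d\operatorname{Tr}\Sigma$, such that the following holds. If (3) is run with $v_l=z_l$ for $1\le l\le q$, and with the same equivariant maps for both operators, then its output has risk at least $\frac1{25}\operatorname{Tr}\Sigma$ for one of them.*

### 4.4 Reaching the Bayes risk

The barrier disappears when the noise is fresh and correctly scaled.

**Theorem 9 (Convergence to the posterior mean).** *Assume H. Let $\sigma_k>0$ satisfy $\sigma_k\to0$ and $\sum_k\sigma_k^2=\infty$. Run (2) with $\lambda_k=0$ and $\nu_k=\sqrt2\,\sigma_k$, and set*
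$$\bar x_t=\frac{\sum_{k<t}\alpha_kx_k}{\sum_{k<t}\alpha_k}.$$
*Then, for every $A$, $y$ and $x_0$, the average $\bar x_t$ converges to $\mathbb E[X\mid y]$ in mean square. Consequently, $\rho_N(p,A,\tau)\to1$ as $N\to\infty$ for each fixed problem.*

**Sketch of proof.** With this noise level, (2) is a decreasing-step approximation of the Langevin diffusion of the posterior. Nonexpansiveness of the denoiser gives moment bounds. The weighted empirical law of the iterates then asymptotically solves the stationary Fokker–Planck equation. See Appendix C.

## 5 Conclusion

For equivariant methods under smooth log-concave priors, schedules alone cannot close the gap between convergence and performance. Without injected noise, the best worst-case guarantee in terms of $\kappa$ is that of a linear filter. With calibrated noise and averaging, the GAMMA recursion converges to the optimal estimator. Replacing the random perturbation by its expectation therefore discards information that can be essential.

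The lower bounds are worst-case statements, obtained from highly symmetric and anisotropic priors. They do not measure the gap on natural images. We have not determined whether (4) is sharp for $N\ge1$. When only the dimension is constrained, our bounds place the worst case of $\rho_0$ between orders $d$ and $d^2$.

## Appendix A. Preliminary results

Under H, $-\log p$ grows at least linearly and its gradient grows at most quadratically. This justifies the integrations by parts below.

### A.1 Gaussian smoothing

Adding an independent vector cannot increase a Fisher information matrix. Indeed, the score of the sum is a conditional expectation of the original score.

**Lemma 10.** *Let $X_0$ have a log-concave density, and let $\xi\sim\mathcal N(0,C)$ be independent of it, with $C\succ0$. Then the density $p$ of $X_0+\xi$ satisfies H, and $J\preceq C^{-1}$.*

*Proof.* The bound on $J$ follows from the preceding remark. The density is positive and smooth, and it is log-concave by Prékopa's theorem. After a linear change of variables we may take $C=\mathrm{Id}$. Then $\nabla^3\log p(x)$ is the third central moment tensor of $X_0$ given $X_0+\xi=x$. This conditional law is $1$-strongly log-concave. Its one-dimensional marginals are therefore log-concave with variance at most $1$, so their third absolute central moments are bounded by a universal constant. Hölder's inequality bounds every entry of the tensor. ∎

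### A.2 Proof of Proposition 3

Every $O\in\mathcal G_p$ fixes $\mathbb EX$ and commutes with $\Sigma$. Hence $g$ is invariant, and gradient descent on $f+g$ with a small step is a recursion (3) that converges to $\hat x_W$. The usual formula for the best affine estimator gives
$$\mathcal R(\hat x_W)=\operatorname{Tr}\big[(\Sigma^{-1}+A^\top A/\tau)^{-1}\big].$$

Let $\zeta=\nabla_x\log p(X\mid y)$. Integration by parts gives $\mathbb E[(\mathbb E[X\mid y]-X)\zeta^\top]=\mathrm{Id}$, and we have $\mathbb E[\zeta\zeta^\top]=J+A^\top A/\tau$. The matrix Cauchy–Schwarz inequality yields the bound of Van Trees (1968),
$$\mathcal R^*\ge\operatorname{Tr}\big[(J+A^\top A/\tau)^{-1}\big].$$
The claim follows because $J+A^\top A/\tau\preceq\kappa(p)(\Sigma^{-1}+A^\top A/\tau)$. ∎

### A.3 Proof of Proposition 4

We use the representation of unimodal laws of Olshen and Savage (1970). In dimension one, the resulting inequality is that of Johnson and Rogers (1951).

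Fix $y$ and a MAP estimate $x^*$. The posterior is a mixture of uniform laws on its superlevel sets, which are convex and contain $x^*$. Polar coordinates around $x^*$ give $X-x^*=BW$ in law, where $B$ has density $d\,b^{d-1}$ on $[0,1]$ and is independent of $W$. Therefore
$$\|\mathbb E[X\mid y]-x^*\|^2\le\frac{(\mathbb EB)^2}{\mathbb EB^2}\,\mathbb E\big[\|X-x^*\|^2\mid y\big],\qquad\frac{(\mathbb EB)^2}{\mathbb EB^2}=1-\frac1{(d+1)^2}.$$
The bias–variance decomposition, followed by averaging over $y$, gives the bound.

For optimality, let $p_0\propto e^{-\epsilon x_1}$ on the cone $\{0\le x_1\le1,\ \|(x_2,\dots,x_d)\|\le\epsilon x_1\}$. Under $p_0$, the ratio $\mathbb E\|X\|^2/\operatorname{Tr}\Sigma$ tends to $(d+1)^2$ as $\epsilon\to0$. Let $p=p_0*\mathcal N(0,\delta^2\mathrm{Id})$, which satisfies H. As $\delta\to0$, we have $\max p\to\sup p_0$, while $\limsup\sup_{\|x\|\ge r}p<\sup p_0$ for each $r>0$. So the modes of $p$ tend to $0$. Take $A=0$, let $\delta\to0$, and then let $\epsilon\to0$. ∎

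## Appendix B. Proofs of the lower bounds

### B.1 Proof of Lemma 5

**Part 1.** We build a reference run from $T$ alone. In block $i$, let $w_{i,0},\dots,w_{i,N}$ be the columns of $(M_i^{\rm o})^{1/2}$, placed in the first $N+1$ coordinates of $\mathbb R^n$. Let $w'_{i,1},\dots,w'_{i,N}$ be the columns of $(M_i^{\rm h})^{1/2}$, placed in the next $N$ coordinates, and set $w'_{i,0}=0$.

For $l\le N$, let $v_l^0$ have blocks $w_{i,l}+w'_{i,l}$ and the same $s$-component as $v_l$. This component is $0$ for $l=0$. Let $P^0$ erase $s$ and keep the first $N+1$ coordinates of each block. Define $v_k^0$ for $k>N$ by (3), with $P^0$ in place of $A^\top A$.

Let $\Psi_k(T)$ be the $s$-component of $v_k^0$. Block permutations belong to $\mathcal G_p$ and commute with $P^0$. Hence $\Psi_k(\pi\cdot T)=\pi\cdot\Psi_k(T)$.

Let $E_i$ be the span of the vectors $w_{i,l}$ and $w'_{i,l}$, and let $E=\mathbb R^\ell\times E_1\times\dots\times E_K$. The map equal to $\mathrm{Id}$ on $E$ and to $-\mathrm{Id}$ on $E^\perp$ belongs to $\mathcal G_p$. So each $\Phi_k$ sends tuples of vectors of $E$ into $E$. Since also $P^0E\subset E$, all $v_k^0$ lie in $E$.

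Families with the same Gram matrix differ by an orthogonal map. So there are orthogonal matrices $O_i$ with
$$O_iw_{i,l}=P_iv_{l,i},\qquad O_iw'_{i,l}=P_i^\perp v_{l,i}\qquad(0\le l\le N).$$
The matrix $O=\operatorname{diag}(\mathrm{Id},O_1,\dots,O_K)$ belongs to $\mathcal G_p$, and $A^\top AO=OP^0$ on $E$. By induction, $v_k=Ov_k^0$ for all $k$. Thus the $s$-component of $v_k$ is $\Psi_k(T)$.

For a limit in probability, pass to an almost surely convergent subsequence. Let $\Psi$ be the limit of the $\Psi_k$ along it where this limit exists, and $0$ elsewhere. Then $\Psi$ is Borel and permutation-equivariant.

**Part 2.** Write $g(x)=\gamma(s,\|u_1\|,\dots,\|u_K\|)$. Let $y_i$ be block $i$ of $A^\top y$, let $r_i=\|y_i\|$, and fix a unit vector $e_i$ in hole $i$. Almost surely the $r_i$ are positive and distinct.

The minimum of $\|P_iu-y_i\|$ over $\|u\|=t_i$ is $(r_i-t_i)_+$. It is attained at
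$$u=\min(t_i,r_i)\,y_i/r_i+\sqrt{(t_i^2-r_i^2)_+}\;e_i .$$
So every minimizer of the reduced objective $\gamma(s,t)+\frac12\sum_i(r_i-t_i)_+^2$ lifts to a minimizer of (1).

The reduced solution set is nonempty and compact. As a function of $r$, it has closed graph and commutes with permutations. By the Kuratowski–Ryll-Nardzewski theorem, it has a Borel selection on $\{0<r_1<\dots<r_K\}$. Extend this selection by permutations and lift it. On the remaining null set, take $\Psi=0$ and any Borel selection of minimizers. ∎

### B.2 Proof of Theorem 6

The case $\kappa=1$ follows from Proposition 3, so let $\kappa>1$. Fix $\theta>0$ with $1+\theta^2<\kappa$, a number $\phi\in(0,1)$, and a finitely supported law $\mu$ on $\mathbb R$. All $o(1)$ terms refer to $n\to\infty$, and are uniform over the masks and estimators considered.

**Step 1: the prior.** Let $U,\xi\sim\mathcal N(0,\mathrm{Id}_n)$ and $\xi_0\sim\mathcal N(0,1)$. Let $L$ have density $\frac12e^{-|l|}$. Take all four independent, and set
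$$S=\theta\,\frac{\|U\|^2-n}{\sqrt{2n}}+\theta\sqrt{2/n}\;L .$$
Up to a constant, the negative log-density of $(S,U)$ is
$$\frac{\|u\|^2}2+\Big|b(s)-\frac{\|u\|^2}2\Big|=\max\big\{b(s),\ \|u\|^2-b(s)\big\},\qquad b(s)=\frac{s}{\theta}\sqrt{\frac n2}+\frac n2 .$$
This function is convex.

Put $\delta^2=\tau=1/(2n^2)$. Let $p$ be the law of $K=n$ independent copies of
$$\big(n(S+\xi_0),\ U+\delta\xi\big)\in\mathbb R\times\mathbb R^n .$$
It satisfies H by Lemma 10. It is block-symmetric, with permutations acting on the coordinates of $s\in\mathbb R^K$.

We now bound $\kappa(p)$. Let $\omega$ be the score of the variable $\theta\sqrt{2/n}\,L+\xi_0$. It is centered, independent of $U$, and satisfies $\mathbb E\omega^2\le1$. The score of $(S+\xi_0,U)$ is $\big(\omega,\,-(1+\theta\sqrt{2/n}\,\omega)U\big)$. Hence the Fisher matrix of $(S+\xi_0,U+\delta\xi)$ is at most $\operatorname{diag}\big(1,(1+2\theta^2/n)\mathrm{Id}\big)$. Its covariance is $\operatorname{diag}\big(1+\theta^2+4\theta^2/n,(1+\delta^2)\mathrm{Id}\big)$. Thus $\kappa(p)\le\kappa$ for large $n$.

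**Step 2: reduction to estimating the hole sizes.** For $\mathbf a\in(\operatorname{supp}\mu)^K$, consider the block mask that hides
$$j_i=\lfloor\phi n+a_i\sqrt{2n}\rfloor$$
coordinates of block $i$. For large $n$, both $j_i$ and $n-j_i$ exceed $N+1$.

Fix one block and drop its index. Let $U^{\rm o}$ and $U^{\rm h}$ be the observed and hidden parts of $U$. The rescaled observation $\tilde y=y/\sqrt{1+n^{-2}}$ is a standard Gaussian vector in dimension $n-j$. Define
$$R=\frac{(1-\phi)n-\|\tilde y\|^2}{\sqrt{2n}},\qquad\eta=\xi_0+\theta\,\frac{\|U^{\rm h}\|^2-j}{\sqrt{2n}} .$$
Then
$$S+\xi_0=\theta(a-R)+\eta+e, \tag{6}$$
where
$$e=\theta\sqrt{2/n}\,L+\frac{\theta}{\sqrt{2n}}\Big(\|U^{\rm o}\|^2-\|\tilde y\|^2+j-\phi n-a\sqrt{2n}\Big).$$

Since $\mathbb E(\|U^{\rm o}\|^2-\|\tilde y\|^2)^2\le4/n$, we have $\mathbb Ee^2=O(1/n)$. The variable $\eta$ is centered and independent of all observations and noise draws. Its variance tends to
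$$v=1+\theta^2\phi .$$

Estimating $s_i$ by $n\theta(a_i-R_i)$ and every texture by $0$ gives
$$\mathcal R^*\le Kn^2\big(v+o(1)\big). \tag{7}$$

The summary splits into independent parts $T=(T_1,\dots,T_K)$. The law of $T_i$ depends only on $a_i$, and $R_i$ is a fixed function of $T_i$. Define
$$\mathcal E_n(\mathbf a)=\inf\Big\{\tfrac1K\,\mathbb E_{\mathbf a}\|\hat{\mathbf a}(T)-\mathbf a\|^2:\ \hat{\mathbf a}\text{ Borel and permutation-equivariant}\Big\}.$$
If $\hat x$ is blind with $s$-component $n\Psi(T)$, then $\hat a_i=R_i+\Psi_i(T)/\theta$ is such a rule. By (6), the independence of $\eta$, and the triangle inequality in $L^2$,
$$\sqrt{\mathcal R(\hat x)/(Kn^2)}\ \ge\ \sqrt{v+\theta^2\mathcal E_n(\mathbf a)}-o(1). \tag{8}$$

**Step 3: choice of the mask.** Draw the $a_i$ independently from $\mu$, and let $\Theta$ be their empirical distribution. An equivariant rule has the same risk at all rearrangements of $\mathbf a$. Choosing a nearly optimal rule for each value of $\Theta$ therefore shows that
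$$\max_{\mathbf a}\mathcal E_n(\mathbf a)\ \ge\ \mathbb E\,\mathcal E_n(\mathbf a)\ \ge\ \frac1K\sum_i\mathbb E\operatorname{Var}(a_i\mid T,\Theta).$$

Let $\Delta$ be the diameter of $\operatorname{supp}\mu$. By Pinsker's inequality,
$$\mathbb E\operatorname{Var}(a_i\mid T)-\mathbb E\operatorname{Var}(a_i\mid T,\Theta)=\mathbb E\big(\mathbb E[a_i\mid T,\Theta]-\mathbb E[a_i\mid T]\big)^2\le\frac{\Delta^2}2I(a_i;\Theta\mid T).$$
The $a_i$ are independent given $T$. Hence
$$\sum_iI(a_i;\Theta\mid T)\le I(\mathbf a;\Theta\mid T)\le H(\Theta)\le|\operatorname{supp}\mu|\,\log(K+1).$$
Since $K=n$, there is a deterministic $\mathbf a$ with
$$\mathcal E_n(\mathbf a)\ge\mathbb E\operatorname{Var}(a_1\mid T_1)-o(1). \tag{9}$$
We use the corresponding mask.

**Step 4: one block.** After rescaling $y$ to $\tilde y$, the matrix $M^{\rm o}$ is the Gram matrix of $N+1$ independent standard Gaussian vectors in dimension $n-j$. Independently, $M^{\rm h}$ is the Gram matrix of $N$ such vectors in dimension $j$.

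By the Bartlett decomposition, their Cholesky factors have independent entries. The entries below the diagonal are standard normal. Like the $s$-components of the noise draws, they carry no information on $a$. The squared diagonal entries are
$$C_l\sim\chi^2_{n-j-l}\quad(0\le l\le N),\qquad C'_l\sim\chi^2_{j-l}\quad(0\le l<N).$$
By Stirling's formula, the densities of $((1-\phi)n-C_l)/\sqrt{2n}$ and $(C'_l-\phi n)/\sqrt{2n}$ converge pointwise to those of $\mathcal N(a,1-\phi)$ and $\mathcal N(a,\phi)$. The limit is a Gaussian location model with total precision
$$\mathcal I=\frac{N+1}{1-\phi}+\frac N\phi=\frac{N+\phi}{\phi(1-\phi)} .$$

For any model with densities $q_a$, the Bayes error under $\mu$ equals
$$\frac12\int\frac{\iint(a-a')^2q_a(t)q_{a'}(t)\,\mu(da)\mu(da')}{\int q_a(t)\,\mu(da)}\,dt, \tag{10}$$
with $0/0=0$. By Fatou's lemma, $\liminf_n\mathbb E\operatorname{Var}(a_1\mid T_1)\ge\beta(\mu)$, where $\beta(\mu)$ is the Bayes error in the Gaussian model.

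In that model, $a\mapsto a^kq_a(t)$ is bounded and continuous for $k\le2$ and each $t$. A second use of Fatou's lemma in (10) shows that $\beta$ is lower semicontinuous under weak convergence. Finitely supported laws are weakly dense, and $\beta(\mathcal N(0,\gamma^2))=1/(\mathcal I+\gamma^{-2})$. So the supremum of $\beta$ over finitely supported laws is at least $1/\mathcal I$.

**Step 5: conclusion.** Combine (7), (8), (9) and Lemma 5. Let $n\to\infty$, then optimize over $\mu$. This gives
$$\sup\rho_N\ge1+\frac{\theta^2}{v\,\mathcal I}=1+\frac{\theta^2\phi(1-\phi)}{(1+\theta^2\phi)(N+\phi)} .$$
Let $\theta^2\uparrow\kappa-1$ and put $t=\phi/(1-\phi)$. The last fraction becomes
$$\frac{\kappa-1}{N+1+N\kappa+N/t+(N+1)\kappa t}.$$
The infimum of the denominator over $t>0$ is $(\sqrt{N+1}+\sqrt{N\kappa})^2$. This proves (4).

For $N=0$ the bound equals $\kappa$. It holds for all blind estimators, hence for invariant regularizers by Lemma 5. Proposition 3 gives the reverse inequalities in (5). ∎

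### B.3 Proof of Theorem 7

**Step 1: the prior.** Write $d=2n+1$, so that $n\ge1000$. Let $(\tilde U_1,\tilde U_2)$ be uniform on the sphere of squared radius $2n+4$ in $\mathbb R^{n+2}\times\mathbb R^{n+2}$. Each coordinate has variance $1$. Let $U_i$ consist of the first $n$ coordinates of $\tilde U_i$, and set
$$S=\|\tilde U_1\|^2-(n+2)=(n+2)-\|\tilde U_2\|^2 .$$
Then $(S,U_1,U_2)$ is uniform on the convex body
$$\big\{(s,u_1,u_2):\ \|u_1\|^2\le n+2+s,\ \ \|u_2\|^2\le n+2-s\big\}.$$
Indeed, under both laws the two squared norms and the two slacks, divided by $2n+4$, follow the Dirichlet law with parameters $(n/2,n/2,1,1)$. Given these, the directions of $u_1$ and $u_2$ are independent and uniform.

Let $\delta^2=\tau=1/(2n)$. With independent standard Gaussian $\xi_0,\xi_1,\xi_2$, let $p$ be the law of
$$X=\big(\sqrt n\,(S+\xi_0),\ U_1+\delta\xi_1,\ U_2+\delta\xi_2\big).$$
This prior is block-symmetric with $K=2$, where the transposition acts by $s\mapsto-s$. By Lemma 10, it satisfies H and $J\preceq\operatorname{diag}(1/n,\,2n\,\mathrm{Id})$.

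The variance formula for the Beta law gives $\operatorname{Var}S=(n+2)^2/(n+3)\in[n+1,n+2]$. Also $\Sigma=\operatorname{diag}\big(n(1+\operatorname{Var}S),(1+\delta^2)\mathrm{Id}\big)$. Hence
$$\kappa(p)\le\max(n+3,\,2n+1)=d,\qquad n(n+2)\le\operatorname{Tr}\Sigma\le1.006\,n^2 .$$

**Step 2: the Bayes risk.** Let $j=\lfloor2\sqrt n\rfloor$. The mask hides $s$, and keeps $m_1=n-1-j$ coordinates of the first block and $m_2=n-1$ of the second. Thus $y_i$ is the observed part $U_i^{\rm o}$ of $U_i$ plus white Gaussian noise of variance $1/n$.

Put $c=m_2(1+1/n)$ and $\tilde S=c-\|y_2\|^2$. Let $Q$ be the sum of the squares of the three unobserved coordinates of $\tilde U_2$. Then
$$S+\xi_0-\tilde S=\xi_0+(3-Q)+\big(\|y_2\|^2-\|U_2^{\rm o}\|^2-m_2/n\big).$$
The three terms are centered and uncorrelated. Their variances are $1$, $\frac{6(2n+1)}{2n+6}\le6$, and $m_2\big(\frac4n+\frac2{n^2}\big)\le4$. So
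$$\mathbb E(S+\xi_0-\tilde S)^2\le11. \tag{11}$$

Estimate $s$ by $\sqrt n\,\tilde S$ and the textures by $A^\top y$. The textures contribute at most $2n\tau+(j+2)(1+\delta^2)\le n$. Therefore $\mathcal R^*\le12n\le\frac{24}d\operatorname{Tr}\Sigma$.

**Step 3: blind estimators.** Let $b_i=\|y_i\|^2$. A blind estimator has $s$-component $\sqrt n\,\Psi(b_1,b_2)$ with $\Psi$ antisymmetric. We may assume that its risk is finite. Regard $h=\tilde S-\Psi$ as a function of $(b_1,b_2)$. Then
$$h(b_1,b_2)+h(b_2,b_1)=2c-b_1-b_2 .$$
Let $\varrho$ be the density of $(b_1,b_2)$, and let $\varrho'(b_1,b_2)=\varrho(b_2,b_1)$. By symmetry and the Cauchy–Schwarz inequality,
$$\int(2c-b_1-b_2)\sqrt{\varrho\varrho'}=2\int h\sqrt{\varrho\varrho'}\le2\|h\|_{L^2(\varrho)} . \tag{12}$$

The vector $y$ is spherically symmetric in dimension $m_1+m_2$. So $b_1/(b_1+b_2)$ has law $\mathrm{Beta}(m_1/2,m_2/2)$ and is independent of $b_1+b_2$. The left side of (12) thus equals
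$$\mathbb E[2c-\|y\|^2]\;B=j(1+1/n)\,B,\qquad B=\frac{\Gamma\big(\frac{m_1+m_2}4\big)^2}{\Gamma(\frac{m_1}2)\,\Gamma(\frac{m_2}2)} .$$
Since $(\log\Gamma)''(z)\le1/(z-1)$ for $z>1$,
$$B\ge\exp\Big(-\frac{j^2}{8(m_1-2)}\Big). \tag{13}$$

For $n\ge1000$, we have $m_1-2\ge0.93n$, $\;0.984\sqrt n\le j/2\le\sqrt n$, and $\sqrt{11}\le0.105\sqrt n$. Hence $B\ge0.58$ and $\|h\|_{L^2(\varrho)}\ge0.57\sqrt n$. Together with (11), this gives
$$\mathcal R(\hat x)\ge n\big(0.57\sqrt n-\sqrt{11}\big)^2\ge0.21\,n^2\ge\tfrac15\operatorname{Tr}\Sigma .$$
Lemma 5 transfers this bound to $\mathcal M_0$ and to invariant regularizers. Proposition 3 gives $\rho_0\le d$. ∎

### B.4 Proof of Proposition 8

We keep the notation of B.3, so $q\le n/2$. For $i=1,2$, let $E_i\subset\mathbb R^n$ be a subspace of dimension $q$ that contains block $i$ of every $z_l$. Let $A$ and $A'$ hide $s$ and, in each block, a subspace orthogonal to $E_i$. The hidden dimensions are $(j+1,1)$ for $A$ and $(1,j+1)$ for $A'$.

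By the symmetries of $p$, both problems have the Bayes risk of B.3. The bound (11) holds with $\tilde S=c-\|y_2\|^2$ under $A$, and with $\tilde S'=\|y_1\|^2-c$ under $A'$.

Let $w_i$ be the projection onto $E_i$ of block $i$ of $v_0$. Let $b_i$ now be the squared norm of the remainder, and fix unit vectors $e_i\perp E_i$. Apply the argument of B.1 to the following reference run:

- $v_0^0$ has blocks $w_i+\sqrt{b_i}\,e_i$ and $s$-component $0$;
- $v_l^0=z_l$ for $1\le l\le q$;
- $P^0$ erases only $s$.

This run stays in $\mathbb R\times(E_1+\mathbb Re_1)\times(E_2+\mathbb Re_2)$. It is mapped to the actual run by orthogonal maps $O_i$ that fix $E_i$ pointwise and send $e_i$ to the direction of the remainder. So under both operators the output has $s$-component $\sqrt n\,\Psi(w_1,w_2,b_1,b_2)$, with the same $\Psi$.

Let $\varrho$ and $\varrho'$ be the densities of $(w_1,w_2,b_1,b_2)$ under $A$ and $A'$. By spherical symmetry, $(w_1,w_2,b_1+b_2)$ has the same law in both cases and is independent of $b_1/(b_1+b_2)$. This ratio has law $\mathrm{Beta}\big(\frac{m_1-q}2,\frac{m_2-q}2\big)$ under $A$, and the parameters are exchanged under $A'$. Since $\tilde S-\tilde S'=2c-\|y\|^2$, the computation leading to (13) gives
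$$\|\tilde S-\Psi\|_{L^2(\varrho)}+\|\Psi-\tilde S'\|_{L^2(\varrho')}\ \ge\ \int(\tilde S-\tilde S')\sqrt{\varrho\varrho'}\ \ge\ j\exp\Big(-\frac{j^2}{8(m_1-q-2)}\Big).$$
As $m_1-q-2\ge0.43n$, one of the two norms is at least $0.307\sqrt n$. For that operator the risk is at least $(0.307-0.105)^2n^2\ge\frac1{25}\operatorname{Tr}\Sigma$. ∎

## Appendix C. Proof of Theorem 9

Fix $y$. The constants $c,C>0$ do not depend on $k$ and may change from line to line. Set
$$V=-\log p,\qquad V_k=-\log p_{\sigma_k},\qquad G=f/\tau+V,\qquad G_k=f/\tau+\mathbb E\,V_k(\cdot+\nu_k\varepsilon).$$
The posterior is proportional to $e^{-G}$. Let $h_k=\tau\alpha_k=(1-\alpha_k)\sigma_k^2$, so that $h_k\to0$ and $H_t:=\sum_{k<t}h_k\to\infty$.

By Tweedie's formula, (2) reads
$$x_{k+1}=x_k-h_k\nabla G_k(x_k)+\zeta_k,$$
where
$$\begin{aligned}\zeta_k&=(1-\alpha_k)\big(D_{\sigma_k}(x_k+\nu_k\varepsilon_k)-\mathbb E_\varepsilon D_{\sigma_k}(x_k+\nu_k\varepsilon)\big)\\&=(1-\alpha_k)\nu_k\varepsilon_k-h_k\big(\nabla V_k(x_k+\nu_k\varepsilon_k)-\mathbb E_\varepsilon\nabla V_k(x_k+\nu_k\varepsilon)\big).\end{aligned}$$
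The vector $\zeta_k$ is centered given the past.

**Step 1: one-step estimates.** Log-concavity gives $0\preceq\nabla^2V_k\preceq\sigma_k^{-2}\mathrm{Id}$. So $D_{\sigma_k}$ is $1$-Lipschitz, and $\mathbb E[\|\zeta_k\|^4\mid x_k]\le Ch_k^2$. Moreover, $G_k$ is convex and $L_k$-smooth with $L_k=\|A\|^2/\tau+\sigma_k^{-2}$, and $h_kL_k\to1$.

By Jensen's inequality and H,
$$\min V\le V_k(z)\le\mathbb E\,V(z+\sigma_k\varepsilon)\le C(1+\|z\|^3).$$
Convexity then gives $\|\nabla V_k(z)\|\le C(1+\|z\|^2)$, and the same bound holds for $\nabla G_k$.

Since $V_k\to V$ locally uniformly, dominated convergence gives $G_k\to G$ pointwise. By convexity, $G_k\to G$ and $\nabla G_k\to\nabla G$ locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7). Finally, $(1-\alpha_k)^2\nu_k^2=2(1-\alpha_k)h_k$. The second expression for $\zeta_k$ therefore gives
$$\mathbb E[\zeta_k\zeta_k^\top\mid x_k=x]=2h_k\mathrm{Id}+o(h_k),\quad\text{locally uniformly in }x. \tag{14}$$

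**Step 2: moments.** The function $G$ is convex and coercive. Place the origin at a minimizer, and choose $r$ such that $G\ge G(0)+2$ on the sphere of radius $r$. For large $k$, we have $G_k\ge G_k(0)+1$ on that sphere, $\|\nabla G_k(0)\|\le1/(10r)$, and $h_kL_k\le3/2$.

Let $b=\nabla G_k(x)-\nabla G_k(0)$. By convexity, $\langle b,x\rangle\ge0$ everywhere, and $\langle b,x\rangle\ge0.9\|x\|/r$ when $\|x\|\ge r$. Co-coercivity gives $\|b\|^2\le L_k\langle b,x\rangle$, so
$$\|x-h_kb\|^2\le\|x\|^2-\tfrac12h_k\langle b,x\rangle .$$
Restoring the term $h_k\nabla G_k(0)$ adds at most $0.2\,h_k\|x\|/r+Ch_k^2$. Thus
$$\|x-h_k\nabla G_k(x)\|^2\le\|x\|^2-ch_k\|x\|+Ch_k .$$

For $w=x-h_k\nabla G_k(x)$, we have $\mathbb E\|w+\zeta_k\|^4\le\|w\|^4+Ch_k(1+\|w\|^2)$. Therefore
$$\mathbb E[\|x_{k+1}\|^4\mid x_k]\le\|x_k\|^4-ch_k\|x_k\|^3+Ch_k .$$
Each update is Lipschitz, so the finitely many earlier iterates have all moments. Let $\mu_t=H_t^{-1}\sum_{k<t}h_k\delta_{x_k}$, whose mean is $\bar x_t$. Summing the last inequality gives
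$$\sup_t\ \mathbb E\int\|x\|^3\,d\mu_t\le C. \tag{15}$$

**Step 3: the stationary equation.** Let $\mathcal L=\Delta-\nabla G\cdot\nabla$ and $\varphi\in C_c^\infty(\mathbb R^d)$. Expand $\varphi$ around $x-h_k\nabla G_k(x)$. Step 1 and (14) give
$$\mathbb E[\varphi(x_{k+1})\mid x_k=x]-\varphi(x)=h_k\big(\mathcal L\varphi(x)+e_k(x)\big),$$
where $e_k\to0$ locally uniformly and $|e_k(x)|\le C(1+\|x\|^2)$. By (15), $H_t^{-1}\sum_{k<t}h_k\,\mathbb E|e_k(x_k)|\to0$.

The martingale increments $\varphi(x_{k+1})-\mathbb E[\varphi(x_{k+1})\mid x_k]$ have variance at most $Ch_k$. Their sum up to time $t$ is thus $O(\sqrt{H_t})$ in $L^2$. Since $\varphi$ is bounded, telescoping yields
$$\mathbb E\Big|\int\mathcal L\varphi\,d\mu_t\Big|\longrightarrow0. \tag{16}$$

**Step 4: identification of the limit.** Suppose that a probability measure $\mu$ satisfies $\int\mathcal L\varphi\,d\mu=0$ for all $\varphi\in C_c^\infty$. Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17) states that $\mu$ is then the marginal of a stationary solution of the martingale problem for $\mathcal L$. Here $\nabla G$ is locally Lipschitz and monotone, so that solution is the non-explosive Langevin diffusion. This diffusion is nondegenerate, and its unique invariant law is the posterior. Hence $\mu$ is the posterior.

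Fix $B,\epsilon>0$. Let $\mathcal C$ be the set of probability measures with third moment at most $B$ whose mean is at distance at least $\epsilon$ from $\mathbb E[X\mid y]$. This set is weakly compact and does not contain the posterior. It is therefore covered by finitely many open sets of the form $\{\mu:|\int\mathcal L\varphi\,d\mu|>\gamma\}$ with $\gamma>0$.

By (16), $\mathbb P(\mu_t\in\mathcal C)\to0$. By (15) and Markov's inequality,
$$\limsup_t\ \mathbb P\big(\|\bar x_t-\mathbb E[X\mid y]\|\ge\epsilon\big)\le C/B .$$
Letting $B\to\infty$ gives convergence in probability. Since (15) also bounds $\mathbb E\|\bar x_t\|^3$, the convergence holds in mean square.

For the last claim, return to the original coordinates and take $x_0=0$. Let $\Pi_r$ be the projection onto the centered ball of radius $r$. It is equivariant, so $\Pi_r\bar x_N\in\mathcal M_N$. By dominated convergence,
$$\mathcal R(\Pi_r\bar x_N)\longrightarrow\mathcal R\big(\Pi_r\mathbb E[X\mid y]\big)\qquad(N\to\infty).$$
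The right side tends to $\mathcal R^*$ as $r\to\infty$. Hence $\rho_N(p,A,\tau)\to1$. ∎
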